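# SHARP ORDERS FOR THE INTEGRALITY GAP OF SAMPLED FEEDBACK IN THE PRESENCE OF DISTURBANCES AND VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with bounded Lipschitz dynamics and a Lipschitz terminal cost is controlled by feedback against a worst-case disturbance. The control set is arbitrary, and mixed state-control constraints are imposed on an equidistant grid of mesh $\Delta$. We study the gap between the best feedback that holds one control value on each interval and the best relaxed feedback on arbitrarily fine grids. The classical estimate for such games is $O(\Delta^{1/2})$.

For constraints that leave the Hamiltonian Lipschitz, we determine the worst-case gap up to constant factors for every bounded family of shapes of the disturbance sets. Every order in $[1/2,1]$ occurs. The order is one if and only if all shapes are Minkowski summands of a single convex body, as are boxes and uniformly nondegenerate ellipsoids.

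For such summand families we also treat general Lipschitz constraints, allowing a violation as large as the bound on the gap. The bound remains linear if the constraint depends on the control only through finitely many modes. Without this restriction it is $O(\Delta^{2/3})$, and the exponent $2/3$ cannot be improved in general.

*2020 Mathematics Subject Classification.* Primary 49M25; Secondary 49N70, 52A20, 90C59.

*Key words and phrases.* Mixed-integer optimal control, sum-up rounding, differential games, error estimates, Minkowski summands.

## 1. INTRODUCTION

Relaxation followed by rounding is a standard route to approximate solutions of Mixed-Integer Optimal Control Problems (MIOCPs). Sager, Bock and Diehl [14] proved that sum-up rounding on a grid of mesh $\Delta$ loses $O(\Delta)$. Constraints that couple the state with the discrete control become vanishing constraints in the relaxation, and the rounding must then avoid modes of zero weight [8]. Manns, Kirches and Lenders [12] showed that the resulting algorithm, SUR-SOS-VC, keeps the integrated control deviation below $\lfloor M/2\rfloor\Delta$ for $M$ modes. Linear growth in $M$ is unavoidable for deterministic causal rounding, as is known from the carpool problem [1, 3].

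A control that is computed in advance need not be rounded causally. Causality becomes essential when the control is a feedback that reacts to a disturbance. In that situation a small control deviation is no longer enough, because the disturbance may react to the rounded control in turn.

This article treats the feedback problem. Let $V$ be a set of control values, which may have integer and continuous components. Put $\Delta=1/N$ and $t_n=n\Delta$, and consider

$$
\begin{aligned}
(\mathrm{BC}_\delta)\qquad \phi^N_{\mathrm{BC}_\delta}:=\ &\inf_{\text{feedback }v_n}\ \sup_{w}\ g(x(1))\\
\text{s.t. }\ &\dot x(t)=f(x(t),v_n,w(t)),\quad t\in[t_n,t_{n+1}],\qquad x(0)=x_0,\\
&v_n\in V,\qquad -\delta\le c(t_n,x(t_n),v_n).
\end{aligned}
$$

In the relaxation the controller chooses finitely supported probability vectors $\alpha_n$ on $V$:

$$
\begin{aligned}
(\mathrm{RC})\qquad \phi^N_{\mathrm{RC}}:=\ &\inf_{\text{feedback }\alpha_n}\ \sup_{(w_v)}\ g(y(1))\\
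\text{s.t. }\ &\dot y(t)=\sum_v\alpha_{n,v}\,f(y(t),v,w_v(t)),\quad t\in[t_n,t_{n+1}],\qquad y(0)=x_0,\\
&0\le\alpha_{n,v}\,c(t_n,y(t_n),v),\quad v\in V.
\end{aligned}
$$

Each control value needs its own copy $w_v$ of the disturbance. For $\dot x=vw$ with $v,w\in\{\pm1\}$, equal weights would cancel a shared disturbance, whereas no feedback with values in $V$ can prevent $\dot x=1$. We put $\phi_{\mathrm{RC}}:=\liminf_{N\to\infty}\phi^N_{\mathrm{RC}}$ and call $\phi^N_{\mathrm{BC}_\delta}-\phi_{\mathrm{RC}}$ the *integrality gap*.

Without the constraint, this gap is the time discretization error of a differential game; see [17, Section 5] for the convergence theory. The general estimate is $O(\Delta^{1/2})$. It follows from the extremal shift method of Krasovskii and Subbotin [10], and it is also the rate given by viscosity methods [4, 18]. Better rates are known when control and disturbance enter the dynamics through separate terms, see [5, 7]. Spencer's balancing game [19], which underlies the work of Kohn and Serfaty [9], shows that a square root can really occur. We know of no order above $1/2$ for nonseparated dynamics with a continuum of control values, unless the value function is assumed to be regular.

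**1.1. Contributions.** We show that the order of the gap is governed by the shapes of the *disturbance sets* $K(x,v):=\operatorname{conv}f(x,v,W)$, where $W$ is the range of the disturbance. Throughout, $f$ is bounded and the data are Lipschitz in the state.

1. Call the constraint regular if the Hamiltonian of the constrained game is Lipschitz. For regular constraints, $\delta=0$ and any bounded family of shapes, we determine the worst-case gap up to constant factors (Theorem 3.6). It is $O(\Delta)$ exactly when the shapes are summands of one convex body.
2. For families that are invariant under orthogonal maps, the order is given by an explicit curvature formula. It is attained by problems with constant coefficients and no constraint (Theorem 3.7).
3. For summand families and constraints that need not be regular, gap and violation are both $O(\Delta)$ when the constraint involves finitely many modes. They are $O(\Delta^{2/3})$ uniformly in the number of modes, which may be infinite (Theorem 3.4). The exponent $2/3$ is optimal (Theorem 3.8).

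The upper bounds rest on one reduction. We complete each disturbance set to a common body by Minkowski addition. The disturbance then drops out of the comparison between the two feedbacks, and what remains is a sum-up rounding problem for the complements.

Several ingredients are borrowed. Control with a simulated guide and the extremal shift are from [10]. Minkowski differences entered differential games with Pontryagin [13], and strong convexity is exploited for linear games in [7]. Writing a Hamiltonian as a difference of convex functions is a device of Lions and Souganidis [11]. Lemma 4.3 is a known consequence of Carathéodory's theorem, cf. [15]. The lower bounds in Sections 5.1 and 5.2 build on ideas of Bárány [2] and Spencer [19], respectively. A link between curvature and fast rates is also familiar in online learning [6].

**1.2. Structure of the Article.** Section 2 fixes notation and Section 3 states the results. Section 4 presents the rounding algorithm and proves the upper bounds. Section 5 constructs the problems that attain them. Section 6 contains concluding remarks, and Appendix A verifies the examples.

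## 2. NOTATION

The Euclidean norm and the closed unit ball of $\mathbb R^d$ are $|\cdot|$ and $\mathbb B$. We write $[P]=1$ if the statement $P$ is true and $[P]=0$ otherwise.

A *body* is a nonempty compact convex set $K$. If its interior is empty, then $\partial K=K$. For a nonempty bounded set $Y$ let $|Y|:=\sup_{y\in Y}|y|$ and $\sigma_Y(\nu):=\sup_{y\in Y}\nu\cdot y$. For bodies $K,P$ and convex $Y$ we use the standard identities [16]

$$
\sigma_{K+P}=\sigma_K+\sigma_P,\qquad d_H(K,P)=\max_{|\nu|=1}|\sigma_K(\nu)-\sigma_P(\nu)|,\qquad \operatorname{dist}(q,Y)=\max_{|\nu|\le1}\big(\nu\cdot q-\sigma_Y(\nu)\big),\tag{2.1}
$$

where $d_H$ is the Hausdorff distance.

**Definition 2.1** (Summand, defect). A body $K$ is a *summand* of a body $Z$ if $K+P=Z$ for some body $P$. The *defect* of $K$ in $Z$ is

$$\operatorname{def}(K,Z):=\min\{d_H(K+P,Z): P\text{ a body}\}.$$

The minimum exists by the Blaschke selection theorem. The defect is translation invariant and 1-Lipschitz in each argument, and it vanishes exactly for summands.

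The letter $C$ denotes constants that depend only on the number $L$ in Assumption 3.1. In Section 4 the same convention applies to the constants hidden in $O(\cdot)$.

## 3. STATEMENT OF THE RESULTS

The following assumption is in force throughout.

**Assumption 3.1** (Data). $V$ is a nonempty set, $W$ is a nonempty compact metric space, and $L\ge1$. The map $f:\mathbb R^d\times V\times W\to L\mathbb B$ is continuous in $w$ and $L$-Lipschitz in $x$. The cost $g$ is 1-Lipschitz. The real-valued function $c$ satisfies

$$|c(t,x,v)-c(t',x',v)|\le|t-t'|+|x-x'|.$$

Several constraints are combined by taking their minimum. Disturbances are measurable functions with values in $W$. A *feedback* determines the control at $t_n$ from the states at $t_0,\dots,t_n$, and it must satisfy the constraint for every disturbance. The infimum over the empty set is $+\infty$. For nonempty $A\subset V$ we write

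$$F_\delta(t,x):=\{v\in V:c(t,x,v)\ge-\delta\},\qquad H_A(x,\nu):=\inf_{v\in A}\sigma_{K(x,v)}(\nu).$$

**Definition 3.2** (Regular constraint). The constraint is *regular* if $F_0(t,x)$ is never empty and the Hamiltonian $H(t,x,\nu):=H_{F_0(t,x)}(x,\nu)$ satisfies

$$|H(t,x,\nu)-H(t',x',\nu)|\le L\big(|t-t'|+|x-x'|\big)\qquad\text{for }|\nu|=1.$$

The unconstrained case $c\equiv0$ is regular. Regularity allows the admissible sets themselves to jump.

**Definition 3.3** (Envelope). Let $\rho,\eta\ge0$. A *$(\rho,\eta)$-envelope* is a family of bodies $Z(x)$, $x\in\mathbb R^d$, such that for all $x,x'$ and all $v\in V$

$$|Z(x)|\le\rho,\qquad d_H(Z(x),Z(x'))\le\rho|x-x'|,\qquad \operatorname{def}(K(x,v),Z(x))\le\eta.$$

**Theorem 3.4** (Upper bounds). *Suppose that a $(\rho,\eta)$-envelope exists, and put $E:=(1+\rho)\Delta+\eta$.*

*(a) If the constraint is regular, then*
$$\phi^N_{\mathrm{BC}_0}\le\phi_{\mathrm{RC}}+CdE.$$

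*(b) Let $V$ be partitioned into nonempty sets $V_1,\dots,V_M$, and let $c(t,x,v)$ depend on $v\in V_i$ only through $i$. Then*
$$\phi^N_{\mathrm{BC}_\varepsilon}\le\phi_{\mathrm{RC}}+\varepsilon\qquad\text{for }\varepsilon=CM(M+d)E.$$

*(c) For every constraint,*
$$\phi^N_{\mathrm{BC}_\varepsilon}\le\phi_{\mathrm{RC}}+\varepsilon\qquad\text{for }\varepsilon=Cd\,(E+\Delta^{2/3}).$$

To state in which sense these bounds are sharp, we group problems by the shapes of their disturbance sets.

**Definition 3.5** (Worst-case gap of a family). Let $\mathcal K$ be a family of bodies in $\mathbb R^d$ with $0<D:=\sup_{K\in\mathcal K}\operatorname{diam}K\le L$. A *$\mathcal K$-problem* is a problem with a regular constraint in which every $K(x,v)$ is a translate of a member of $\mathcal K$. We define

$$\Gamma_{\mathcal K}(\Delta):=\sup_{\mathcal K\text{-problems}}\big(\phi^N_{\mathrm{BC}_0}-\phi_{\mathrm{RC}}\big),\qquad \Psi_{\mathcal K}(\Delta):=\inf_{Z\text{ a body}}\Big(\Delta|Z|+\sup_{K\in\mathcal K}\operatorname{def}(K,Z)\Big).$$

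A *chord* of $K$ is a nondegenerate segment in $K$. Its *depth* is the distance from its midpoint to $\partial K$. We put

$$\kappa_{\mathcal K}(\Delta):=\sup\ \min\{s\sqrt\Delta,\ s^2\Delta/\theta\},$$

where the supremum runs over all chords of members of $\mathcal K$, with half-length $s$ and depth $\theta$. Division by zero gives $+\infty$.

**Theorem 3.6** (The exact order). *For every such family and every $N$,*

$$\tfrac14\,\Psi_{\mathcal K}(\Delta)\ \le\ \Gamma_{\mathcal K}(\Delta)\ \le\ Cd\,(1+2/D)\,\Psi_{\mathcal K}(\Delta).$$

*Moreover, $\Gamma_{\mathcal K}(\Delta)/\Delta$ is bounded if all members of $\mathcal K$ are summands of one body. Otherwise it tends to infinity as $\Delta\to0$.*

**Theorem 3.7** (Curvature formula). *For every such family, $\Psi_{\mathcal K}(\Delta)\le3\kappa_{\mathcal K}(\Delta)\le\frac32D\sqrt\Delta$. If $\mathcal K$ is invariant under orthogonal maps, then $\Gamma_{\mathcal K}(\Delta)\ge\kappa_{\mathcal K}(\Delta)/3$. This remains true if $\Gamma_{\mathcal K}$ is restricted to problems with $c\equiv0$ and with $f$ independent of $x$.*

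**Theorem 3.8** (General constraints). *Let $m\ge4$ be an integer and $N\ge20m^2$. There is a problem with $d=3$, $L=2$ and $2m+1$ control values, whose disturbance sets are translates of one segment of length 2, such that*

$$\phi^N_{\mathrm{BC}_\delta}\ge\phi_{\mathrm{RC}}+\frac{m\Delta}{113}\qquad\text{for all }0\le\delta\le\frac1{20m^2}.$$

*In particular, for $N\ge8000$ there is such a problem whose gap is at least $\Delta^{2/3}/120$ for all $0\le\delta\le\Delta^{2/3}/20$.*

These problems have a $(1,0)$-envelope, so $E=2\Delta$. Hence the exponent in Theorem 3.4(c) is optimal, and the constant in (b) must grow at least linearly in $M$.

**Example 3.9.** For $d\ge2$ the theorems give the following exact orders, with constants that depend on the family and on $L$.

| Family of shapes | Order of $\Gamma_{\mathcal K}$ |
|---|---|
| Polytopes $\{k:Ak\le b\}$ of bounded diameter, with $A$ fixed and $b$ arbitrary | $\Delta$ |
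| Ellipsoids $B\mathbb B$ with $\lVert B\rVert^2\lVert B^{-1}\rVert\le R$ | $\Delta$ |
| Orthogonal images of the unit ball of $\ell^q$, $2\le q<\infty$ | $\Delta^{q/(2q-2)}$ |
| Orthogonal images of a body whose boundary contains a segment | $\Delta^{1/2}$ |

**Remark 3.10.**

1. Envelopes that vary with $x$ cover disturbances entering through state-dependent channels. Let $f=f_0(x,v)+G(x)f_1(x,v,w)$ with a bounded Lipschitz matrix $G$ of any rank. If all sets $\operatorname{conv}f_1(x,v,W)$ are summands of one body $Z$, then $G(x)Z$ is an envelope with $\eta=0$.
2. For a regular constraint, both $\phi^N_{\mathrm{RC}}$ and $\phi^N_{\mathrm{BC}_0}$ converge to $\phi_{\mathrm{RC}}$. This follows from $\phi^N_{\mathrm{RC}}\le\phi^N_{\mathrm{BC}_0}$ and Theorems 3.6 and 3.7, with $L$ enlarged if necessary.
3. In the excluded case $D=0$ the order is one. The upper bound is Theorem 3.4(a) with $Z=\{0\}$. The problem $\dot x=\pm e_1$, $x_0=0$, $g(x)=|x\cdot e_1-\Delta/2|$, with a unit vector $e_1$, has gap $\Delta/2$.

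## 4. SUM-UP ROUNDING OF MINKOWSKI COMPLEMENTS

This section proves Theorem 3.4. We fix bodies $P(x,v)$, the *complements*, with

$$d_H\big(K(x,v)+P(x,v),\,Z(x)\big)\le\eta,\tag{4.1}$$

and for nonempty $A\subset V$ we put

$$Y(x,A):=\operatorname{conv}\bigcup_{v\in A}P(x,v).$$

This set need not be closed. We therefore let $\Pi_Y(q)$ denote a point of $Y$ whose distance from $q$ is at most $\operatorname{dist}(q,Y)+\Delta$. All choices below are made by arbitrary fixed rules, since a feedback need not be measurable.

**4.1. Elementary properties.**

**Lemma 4.1.** *Let $\alpha$ be a finitely supported probability vector on $V$, held for a time $h$ from the state $y$. Every resulting end point lies within $L^2h^2$ of a point*

$$y+h\sum_v\alpha_vk_v,\qquad k_v\in K(y,v).$$

*Conversely, every point of this form lies within $L^2h^2$ of the end point for some disturbance.*

*Proof.* The state moves by at most $Lh$. Freezing it at $y$ in the right-hand side therefore changes the end point by at most $L^2h^2$. The mean of $f(y,v,w_v(\cdot))$ lies in $K(y,v)$. Every point of $K(y,v)$ is a finite convex combination of points of $f(y,v,W)$, and so it is the mean for a piecewise constant $w_v$. $\square$

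**Lemma 4.2.** *We have $\Delta|Y(x,A)|\le LE$. If $\gamma\ge0$ and $H_A(x,\nu)\ge H_{A'}(x',\nu)-\gamma$ for all unit vectors $\nu$, then*

$$|\Pi_{Y(x',A')}(q)-q|\le\gamma+\rho|x-x'|+2\eta+\Delta\qquad\text{for all }q\in Y(x,A).$$

*Proof.* By (4.1), $|P(x,v)|\le\rho+\eta+L$, which gives the first claim. For $|\nu|=1$, (4.1) and (2.1) yield

$$|\sigma_{P(x,v)}(\nu)-\sigma_{Z(x)}(\nu)+\sigma_{K(x,v)}(\nu)|\le\eta.$$

Taking the supremum over $v\in A$, we obtain

$$|\sigma_{Y(x,A)}(\nu)-\sigma_{Z(x)}(\nu)+H_A(x,\nu)|\le\eta.$$

The same holds for $(x',A')$. Hence $\sigma_{Y(x,A)}\le\sigma_{Y(x',A')}+\gamma+\rho|x-x'|+2\eta$ on the unit sphere, and the distance formula in (2.1) completes the proof. $\square$

The next lemma contains the rounding rule. As in sum-up rounding, it selects the control with the largest weight.

**Lemma 4.3.** *For every $a\in Y(x,A)$ there are $v\in A$ and $p\in P(x,v)$ such that*

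$$\mu a-p\in(\mu-1)\,Y(x,A)\qquad\text{for all }\mu\ge d+1.$$

We call $(v,p)$ the *leading pair* of $a$.

*Proof.* By Carathéodory's theorem, $a$ is a convex combination $\sum_{j=0}^d\lambda_jp^j$ with $p^j\in P(x,v^j)$ and $v^j\in A$. Take $(v,p)=(v^j,p^j)$ for an index with the largest weight. Then $\mu\lambda_j\ge1$, so $\mu a-p$ is a nonnegative combination of $p^0,\dots,p^d$ with total weight $\mu-1$. $\square$

**4.2. Reduction to a rounding problem.** Fix $N'\ge N^2$ and a feedback for (RC) on $N'$ intervals with worst-case cost $\phi'$. We construct a feedback on $N$ intervals that satisfies the bounds of Theorem 3.4 with $\phi'$ in place of $\phi_{\mathrm{RC}}$. Taking the infimum over relaxed feedbacks and letting $N'\to\infty$ then proves the theorem.

Our controller simulates the relaxed feedback against a disturbance of its own making. We call this simulation the *guide*. Put $h:=1/N'\le\Delta^2$ and $Q:=\lfloor N'/N\rfloor$, so that $0\le\Delta-Qh\le\Delta^2$. The guide advances by $Q$ of its intervals after each interval of the real system. We write

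$$x_n:=x(t_n),\qquad y_n:=y(nQh),\qquad e_n:=x_n-y_n.$$

---

**Algorithm 4.1.** Step $n$ of the feedback

**Require:** $v_n\in V$ and $p_n\in P(x_n,v_n)$.

1. Hold $v_n$ on $[t_n,t_{n+1}]$ and measure $x_{n+1}$. Let $k_n$ be the point of $K(x_n,v_n)$ nearest to $(x_{n+1}-x_n)/\Delta$.
2. For $v\in V$ choose $k_n(v)\in K(x_n,v)$ and $q_n(v)\in P(x_n,v)$ with
$$|k_n(v)+q_n(v)-k_n-p_n|\le2\eta.$$
3. Advance the guide by $Q$ intervals. When it selects $\alpha$ in the state $y$, let $k_v$ be the point of $K(y,v)$ nearest to $k_n(v)$, and apply the disturbance provided by Lemma 4.1.
4. Let $\bar\alpha_n$ be the mean of these $Q$ relaxed controls, and put $\bar q_n:=\sum_v\bar\alpha_{n,v}\,q_n(v)$.

---

Line 2 is possible by (4.1). Since $0\le t_n-nQh\le\Delta$, every sampling time $s$ of the guide in step $n$ satisfies

$$|s-t_n|\le\Delta,\qquad |y(s)-y_n|\le L\Delta.\tag{4.2}$$

**Lemma 4.4.** *For any choice of the pairs $(v_n,p_n)$, any disturbance and all $n\le N$,*

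$$e_n=\Delta\sum_{j<n}(\bar q_j-p_j)+O\Big(E+\Delta\sum_{j<n}|e_j|\Big).\tag{4.3}$$

*Moreover, $g(x(1))\le\phi'+|e_N|+L\Delta$.*

*Proof.* Lemma 4.1 gives $x_{n+1}-x_n=\Delta k_n+O(\Delta^2)$. In line 3 we have $|k_v-k_n(v)|\le L(|e_n|+L\Delta)$ by (4.2). Let $\bar k_n:=\sum_v\bar\alpha_{n,v}k_n(v)$, so that $|\bar k_n|\le L$. Summing Lemma 4.1 over the $Q$ intervals and using $\Delta-Qh\le\Delta^2$, we get

$$y_{n+1}-y_n=\Delta\bar k_n+O\big(\Delta(|e_n|+\Delta)\big).$$

By line 2, $k_n-\bar k_n=\bar q_n-p_n+O(\eta)$. Subtracting the increments and summing from $e_0=0$ gives (4.3).

After step $N-1$ the guide has at most the time $\Delta$ left. Complete its run with any disturbance. Then $g(y(1))\le\phi'$ and $|y(1)-y_N|\le L\Delta$. $\square$

The disturbance no longer appears in the main term of (4.3). It remains to choose each $p_n$, before $\bar q_n$ is known, so that the partial sums stay small and $v_n$ is admissible. We repeatedly use the discrete Gronwall lemma: if $|e_n|\le\Lambda+C\Delta\sum_{j<n}|e_j|$ for all $n\le N$, then $|e_n|\le\Lambda e^C$.

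**4.3. Deriving the bound for regular constraints.**

*Proof of Theorem 3.4(a).* Let $Y_n:=Y(x_n,F_0(t_n,x_n))$. We maintain a point $a_n\in Y_n$, starting from any $a_0\in Y_0$. In step $n$ we use the leading pair $(v_n,p_n)$ of $a_n$. Thus $v_n\in F_0(t_n,x_n)$, and the constraint holds exactly. After the step we set

$$\hat q_n:=\Pi_{Y_n}(\bar q_n),\qquad b_n:=a_n+\frac{\hat q_n-p_n}{d+1},\qquad a_{n+1}:=\Pi_{Y_{n+1}}(b_n).\tag{4.4}$$

Lemma 4.3 with $\mu=d+1$ shows that $b_n\in Y_n$.

We estimate the two projections. A control $v$ in the support of $\bar\alpha_n$ belongs to $F_0(s,y(s))$ for some $s$ as in (4.2). For unit vectors $\nu$, regularity gives

$$\sigma_{K(x_n,v)}(\nu)\ge H(s,y(s),\nu)-L|y(s)-x_n|\ge H(t_n,x_n,\nu)-C(|e_n|+\Delta).$$

Since $\bar q_n\in Y(x_n,\operatorname{supp}\bar\alpha_n)$, Lemma 4.2 yields $\hat q_n-\bar q_n=O(|e_n|+E)$. Next, $|x_{n+1}-x_n|\le L\Delta$, so Lemma 4.2 with $\gamma=L(1+L)\Delta$ yields $a_{n+1}-b_n=O(E)$. Hence

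$$\Delta\sum_{j<n}(\hat q_j-p_j)=(d+1)\Delta\sum_{j<n}(b_j-a_j)=(d+1)\Delta(a_n-a_0)+O(dE)=O(dE),$$

where the last step uses the first claim of Lemma 4.2. Now (4.3) and Gronwall's lemma give $|e_n|=O(dE)$, and Lemma 4.4 bounds the cost. $\square$

**4.4. Finitely many modes.** Here we keep one point for each mode and let SUR-SOS-VC select the mode. We use the following result.

**Proposition 4.5** ([12, Proposition 3.6], equidistant case). *Let $\beta_0,\beta_1,\dots$ be probability vectors on $\{1,\dots,M\}$. For $n\ge0$ let $i_{n+1}$ maximize $\sum_{j\le n}\beta_j^i-\sum_{j<n}[i=i_{j+1}]$ among the indices $i$ with $\beta_n^i>0$. Then*

$$\Big|\sum_{j<n}\big(\beta^i_j-[i=i_{j+1}]\big)\Big|\le\lfloor M/2\rfloor\qquad\text{for all }i\text{ and }n.$$

*Proof of Theorem 3.4(b).* Let $i_0$ be a mode that the relaxed feedback uses at time 0. Define $i_{n+1}$ by Proposition 4.5 from $\beta_n^i:=\sum_{v\in V_i}\bar\alpha_{n,v}$. It is known at time $t_{n+1}$. Define masses by

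$$\mu_0^i:=d+2+M/2,\qquad \mu_{n+1}^i:=\mu_n^i-[i=i_n]+\beta_n^i.$$

Proposition 4.5 gives $|\mu_n^i-\mu_0^i|\le M/2+1$, so $d+1\le\mu_n^i\le d+3+M$.

We maintain points $a_n^i\in Y_n^i:=Y(x_n,V_i)$, with arbitrary initial values, and use the leading pair $(v_n,p_n)$ of $a_n^{i_n}$. After the step we define $b_n^i$ and $a_{n+1}^i$ by

$$\mu_{n+1}^ib_n^i:=\mu_n^ia_n^i-[i=i_n]\,p_n+\sum_{v\in V_i}\bar\alpha_{n,v}\,q_n(v),\qquad a_{n+1}^i:=\Pi_{Y_{n+1}^i}(b_n^i).$$

Lemma 4.3 shows that $b_n^i\in Y_n^i$. Lemma 4.2 with $\gamma=L^2\Delta$ shows that $a_{n+1}^i-b_n^i=O(E)$. Summing over modes and steps, we obtain

$$\Delta\sum_{j<n}(\bar q_j-p_j)=\Delta\sum_i(\mu_n^ia_n^i-\mu_0^ia_0^i)+O\big(M(M+d)E\big)=O\big(M(M+d)E\big).$$

By (4.3) and Gronwall's lemma, $|e_n|=O(M(M+d)E)$, and Lemma 4.4 bounds the cost.

The mode $i_0$ satisfies the constraint at $(0,x_0)$. The mode $i_{n+1}$ was used by the guide in step $n$, so (4.2) gives

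$$c(t_{n+1},x_{n+1},v_{n+1})\ge-(2+L)\Delta-|e_{n+1}|.\qquad\square$$

**4.5. Arbitrary constraints.** We now freeze the admissible set during rounds of about $N^{1/3}$ steps. Each change of this set causes an error of order $\Delta$. One extremal shift per round makes these errors add up like orthogonal vectors.

*Proof of Theorem 3.4(c).* Let $\ell:=\lceil N^{1/3}\rceil$ and $\tau:=(1+L)\ell\Delta$. Round $r\ge0$ consists of the steps $n<N$ with $r\ell\le n<(r+1)\ell$. Put

$$\xi_r:=x_{r\ell},\qquad A_r:=F_\tau(t_{r\ell},y_{r\ell}),\qquad Y_n:=Y(x_n,A_r)\quad\text{for }n\text{ in round }r.$$

During round $r$ the time of the guide stays within $\ell\Delta$ of $t_{r\ell}$, and its state stays within $L\ell\Delta$ of $y_{r\ell}$. Thus $A_r$ contains every control that the guide uses in this round. In particular $A_r\ne\emptyset$ and $\bar q_n\in Y_n$.

From round to round we carry a point $z_r\in Z(\xi_r)$ and a vector $S_r$. We start from any $z_0\in Z(x_0)$ and from $S_0=0$.

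*Start of a round.* Choose $v^r\in A_r$ with

$$\sigma_{K(\xi_r,v^r)}(S_r)\le H_{A_r}(\xi_r,S_r)+1.$$

By (4.1) there are $k^r\in K(\xi_r,v^r)$ and $a_{r\ell}\in P(\xi_r,v^r)\subset Y_{r\ell}$ with

$$a_{r\ell}=z_r-k^r+O(\eta).\tag{4.5}$$

*Inside a round.* Use the leading pair $(v_n,p_n)$ of $a_n$, and put

$$b_n:=a_n+\frac{\bar q_n-p_n}{d+1}\in Y_n.$$

If step $n+1$ belongs to the same round, put $a_{n+1}:=\Pi_{Y_{n+1}}(b_n)$. Since $A_r$ is fixed, Lemma 4.2 with $\gamma=L^2\Delta$ gives $a_{n+1}-b_n=O(E)$.

*End of a round.* Suppose that another round follows, and let $n=(r+1)\ell-1$. Write $b_n$ as a convex combination $\sum_j\lambda_j\tilde p_j$ with $\tilde p_j\in P(x_n,\tilde v_j)$ and $\tilde v_j\in A_r$. Let $\tilde k_j$ maximize $S_r\cdot k$ over $K(\xi_r,\tilde v_j)$, and put

$$\tilde k^r:=\sum_j\lambda_j\tilde k_j,\qquad S_{r+1}:=S_r+k^r-\tilde k^r.$$

Each point $\tilde p_j+\tilde k_j$ lies within $L^2\ell\Delta+\eta$ of $Z(x_n)$. By convexity, so does $b_n+\tilde k^r$. Let $z_{r+1}$ be the point of $Z(\xi_{r+1})$ nearest to $b_n+\tilde k^r$. Since $d_H(Z(x_n),Z(\xi_{r+1}))\le\rho L\Delta$, we have

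$$b_n=z_{r+1}-\tilde k^r+O(\ell E).\tag{4.6}$$

*The estimate.* By construction,

$$S_r\cdot k^r\le H_{A_r}(\xi_r,S_r)+1,\qquad S_r\cdot\tilde k^r\ge H_{A_r}(\xi_r,S_r).$$

Hence $|S_{r+1}|^2\le|S_r|^2+2+4L^2$. As $r\le N/\ell\le N^{2/3}$, it follows that $\Delta|S_r|=O(\Delta^{2/3})$.

By (4.5) and (4.6), the sum of $b_j-a_j$ over a round $r$ that has a successor equals

$$z_{r+1}-z_r+S_{r+1}-S_r+O(\ell E).$$

If step $n-1$ belongs to round $r$, we therefore have

$$\sum_{j<n}(b_j-a_j)=z_r-z_0+S_r+b_{n-1}-a_{r\ell}+O(NE).$$

Multiplying by $(d+1)\Delta$ gives $\Delta\sum_{j<n}(\bar q_j-p_j)=O(d(E+\Delta^{2/3}))$. By (4.3) and Gronwall's lemma, $|e_n|$ obeys the same bound, and Lemma 4.4 bounds the cost.

Finally, $v_n\in A_r$ for $n$ in round $r$, and $|x_n-y_{r\ell}|\le L\ell\Delta+|e_{r\ell}|$. Hence $c(t_n,x_n,v_n)\ge-2\tau-|e_{r\ell}|$, where $\tau=O(\Delta^{2/3})$. $\square$

Part (a) carries over to the time-discrete scheme for the Isaacs equation.

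**Corollary 4.6.** *Let $c\equiv0$ and let a $(\rho,\eta)$-envelope exist. Define*

$$u_N:=g,\qquad u_n(x):=\inf_{v\in V}\ \max_{k\in K(x,v)}u_{n+1}(x+\Delta k).$$

*Then $|u_0(x_0)-\phi_{\mathrm{RC}}|\le CdE$.*

*Proof.* By backward induction, $\phi^N_{\mathrm{BC}_0}$ is given by the same recursion with the exact sets of end points in place of $x+\Delta K(x,v)$. Each $u_n$ is Lipschitz with constant $(1+L\Delta)^{N-n}\le e^L$. Lemma 4.1 therefore gives $|u_0(x_0)-\phi^N_{\mathrm{BC}_0}|\le e^LL^2\Delta$.

Without a constraint, a feedback on $N$ intervals is also one on $jN$ intervals for every $j$. Thus $\phi_{\mathrm{RC}}\le\phi^N_{\mathrm{BC}_0}$, and Theorem 3.4(a) completes the proof. $\square$

## 5. CONSTRUCTION OF WORST-CASE PROBLEMS

The first two constructions share a format. Given bodies $K_v$ with $0\in K_v\subset D\mathbb B$, let $W:=D\mathbb B$ and let $f(x,v,w)$ be the point of $K_v$ nearest to $w$. Take $x_0=0$ and $g(x)=|x|$. Then $K(x,v)=K_v$, and the possible increments on an interval of length $h$ are exactly the points of $hK_v$.

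**Lemma 5.1.** *In this format, suppose that for all $t,x,\nu$ there is $v\in F_0(t,x)$ with $\sigma_{K_v}(\nu)=0$. Then the constraint is regular and $\phi_{\mathrm{RC}}=0$.*

*Proof.* Since $0\in K_v$ for all $v$, the Hamiltonian vanishes identically. On a grid of mesh $h$, choose in the state $x$ an admissible $v$ with $\sigma_{K_v}(x)=0$. Then $|x|^2$ grows by at most $D^2h^2$ on each interval, so the cost is at most $D\sqrt h$. $\square$

**5.1. The exact order for every family.**

*Proof of Theorem 3.6. Upper bound.* Let $Z$ be a body and $\eta:=\sup_{K\in\mathcal K}\operatorname{def}(K,Z)$. Then $Z$ is a constant $(|Z|,\eta)$-envelope for every $\mathcal K$-problem. Theorem 3.4(a) gives $\Gamma_{\mathcal K}\le Cd(\Delta+\Psi_{\mathcal K})$.

Adding a body does not decrease the diameter, so $D\le2|Z|+2\eta$. This implies $\Psi_{\mathcal K}(\Delta)\ge D\Delta/2$, and the upper bound follows.

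*Lower bound.* Up to translations, $\mathcal K$ is totally bounded in the Hausdorff metric. Since the defect is Lipschitz and $\Psi_{\mathcal K}(\Delta)>0$, there is a finite subfamily $\mathcal K'$ with $\Psi_{\mathcal K'}(\Delta)\ge\Psi_{\mathcal K}(\Delta)/2$.

Let $U_N(x):=|x|$. For $n<N$ and $K\in\mathcal K'$ define

$$U_n^K(x):=\min_{k\in K}\ \max_{k'\in K}\ U_{n+1}\big(x+\Delta(k'-k)\big),\qquad U_n:=\max_{K\in\mathcal K'}U_n^K.$$

These functions are convex, because maxima and partial minimization preserve convexity. They are 1-Lipschitz and differ from $|x|$ by at most $D$. The choice $k'=k$ shows that $U_n\ge U_{n+1}$.

We turn this recursion into a $\mathcal K$-problem. Let

$$V:=\{(K,k):K\in\mathcal K',\ k\in K\},\qquad K_{(K,k)}:=K-k.$$

Let $U^K(t,x)$ interpolate the values $U_n^K(x)$ at the times $t_n$ linearly, and let it be constant in $t$ on $[t_{N-1},1]$. Put

$$c\big(t,x,(K,k)\big):=\lambda\Big(U^K(t,x)-\max_{K'\in\mathcal K'}U^{K'}(t,x)\Big),$$

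with $\lambda>0$ so small that Assumption 3.1 holds. Every set $F_0(t,x)$ contains $\{K\}\times K$ for some $K$. Choosing $k$ to maximize $\nu\cdot k$ over $K$ verifies the hypothesis of Lemma 5.1. So the constraint is regular and $\phi_{\mathrm{RC}}=0$.

A control $(K,k)$ is admissible at $(t_n,x)$ only if $U_n^K(x)=U_n(x)$. The disturbance can therefore ensure $U_{n+1}(x_{n+1})\ge U_n(x_n)$ on every interval. Thus

$$\phi^N_{\mathrm{BC}_0}\ge\gamma:=U_0(0).$$

It remains to build a body $Z$ from the recursion. The sublevel sets $T_n:=\{U_n\le\gamma\}$ are bodies with

$$0\in T_0\subset T_1\subset\dots\subset T_N=\gamma\mathbb B.$$

Fix $K\in\mathcal K'$ and let $P_n:=\{p:p+\Delta K\subset T_{n+1}\}$. If $x\in T_n$, then $U_n^K(x)\le\gamma$, so $x-\Delta k\in P_n$ for some $k\in K$. Hence $P_n$ is a body and

$$T_n\subset\Delta K+P_n\subset T_{n+1}.$$

We add these inclusions for $n=0,\dots,N-1$. Since $K$ is convex and $N\Delta=1$, we obtain

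$$\sum_{n=0}^{N-1}T_n\ \subset\ K+\sum_{n=0}^{N-1}P_n\ \subset\ \sum_{n=1}^{N}T_n=:Z.$$

The two outer sums have Hausdorff distance $d_H(T_0,T_N)\le\gamma$. Thus $\operatorname{def}(K,Z)\le\gamma$. The body $Z$ does not depend on $K$, and $|Z|\le N\gamma$. Therefore $\Psi_{\mathcal K'}(\Delta)\le2\gamma$, which gives $\Gamma_{\mathcal K}(\Delta)\ge\gamma\ge\Psi_{\mathcal K}(\Delta)/4$.

*The criterion for order one.* If all members of $\mathcal K$ are summands of $Z$, then $\Psi_{\mathcal K}(\Delta)\le|Z|\Delta$. Conversely, suppose that $\Psi_{\mathcal K}(\Delta_j)/\Delta_j$ is bounded for some sequence $\Delta_j\to0$. Then there are uniformly bounded bodies $Z_j$ with $\sup_K\operatorname{def}(K,Z_j)\to0$. A subsequence converges to a body $Z$, and $\operatorname{def}(K,Z)=0$ for all $K\in\mathcal K$. $\square$

**5.2. The curvature formula.**

*Proof of Theorem 3.7. Upper bound.* Write $\kappa:=\kappa_{\mathcal K}(\Delta)$. Since chords exist and have half-length at most $D/2$, we have $0<\kappa\le D\sqrt\Delta/2$. Put $R:=\kappa/\Delta$. By the definition of $\kappa$, every chord satisfies

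$$s^2\le R\max\{\kappa,\theta\}.\tag{5.1}$$

Let $K\in\mathcal K$. For each unit vector $\nu$ choose a maximizer $k_\nu$ of $\nu\cdot k$ over $K$. Let $k\in K\setminus\{k_\nu\}$, and let the chord $[k_\nu,k]$ have half-length $s$ and depth $\theta$. The ball of radius $\theta$ about its midpoint lies in $K$, so $\nu\cdot(k-k_\nu)\le-2\theta$. By (5.1),

$$|R\nu+k-k_\nu|^2\le R^2-4R\theta+4s^2\le(R+2\kappa)^2.$$

The resulting bound is trivial for $k=k_\nu$. Let $P$ be the closed convex hull of the points $R\nu-k_\nu$. Then

$$R\mathbb B\subset K+P\subset(R+2\kappa)\mathbb B.$$

Taking $Z=R\mathbb B$ gives $\Psi_{\mathcal K}(\Delta)\le\Delta R+2\kappa=3\kappa$.

*Lower bound.* Take $K\in\mathcal K$ and a chord $[k^-,k^+]$ with half-length $s$ and depth $\theta$. Let $k^0\in\partial K$ be nearest to its midpoint. Let $V$ be the orthogonal group, and put $K_v:=v(K-k^0)$ and $c\equiv0$. This is a $\mathcal K$-problem by the invariance of $\mathcal K$. An outer normal of $K$ at $k^0$ can be mapped to any direction, so Lemma 5.1 gives $\phi_{\mathrm{RC}}=0$.

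Consider a feedback on $N$ intervals with worst-case cost $\gamma$. The disturbance can stop the state at any time, because $0\in K_v$. Thus $|x_n|\le\gamma$ for all $n$ and all disturbances.

Let the disturbance choose whichever of the velocities $v_n(k^\pm-k^0)$ makes $|x_{n+1}|$ larger. Their mean has norm $\theta$ and half their difference has norm $s$. Averaging over the two choices gives

$$|x_{n+1}|^2\ge|x_n|^2-2\Delta\theta\gamma+\Delta^2s^2.$$

Summing over $n$, we get $\gamma^2+2\theta\gamma\ge\Delta s^2$. Hence $\gamma^2\ge\Delta s^2/3$ or $\theta\gamma\ge\Delta s^2/3$. In both cases

$$\gamma\ge\tfrac13\min\{s\sqrt\Delta,\ s^2\Delta/\theta\}.$$

Taking the supremum over all chords completes the proof. $\square$

**5.3. The exponent two thirds.** In the last construction the disturbance acts only on the admissible set.

*Proof of Theorem 3.8. The problem.* Put

$$\tau:=\frac1{20m^2}\ge\Delta,\qquad\varphi:=\frac{2\pi}m,\qquad\lambda:=\frac{\Delta}{14\tau},$$

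and let $\nu_j:=(\cos j\varphi,\sin j\varphi)$ and $\nu_j^\perp:=(-\sin j\varphi,\cos j\varphi)$.

The state $(\xi,z)\in\mathbb R\times\mathbb R^2$ starts at the origin, and the cost is $|z(1)|$. The disturbance determines $\dot\xi=w\in[-1,1]$. The controls are a neutral value with $\dot z=0$ and, for each $j\in\mathbb Z/m\mathbb Z$, two values $(j,+)$ and $(j,-)$ with

$$\dot z=\lambda\nu_j^\perp\qquad\text{and}\qquad\dot z=-\nu_j^\perp,$$

respectively.

Divide $[0,1]$ into $2m^2$ periods of length $10\tau$. We measure time within a period from its beginning. Let $I$ be the union of the windows $[\tau,5\tau]$ of all periods, and let $J_i:=[3i\tau-\frac32\tau,\,3i\tau+\frac32\tau]$ for $i\in\mathbb Z$.

The neutral value is admissible for $t\in\overline{[0,1]\setminus I}$. The values $(j,\pm)$ are admissible for $(t,\xi)\in I\times\bigcup_{i\equiv j\ (\mathrm{mod}\ m)}J_i$. For each value, $c$ is the negative $\ell^1$-distance from $(t,\xi)$ to its admissible region.

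At every point, either the neutral value or a pair $(j,\pm)$ is admissible. The weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$ on such a pair give $\dot z=0$. Hence $\phi_{\mathrm{RC}}=0$.

*One period.* Fix a feedback for $(\mathrm{BC}_\delta)$ with $\delta\le\tau$. Suppose that the disturbance holds $\xi=3j\tau$ during the part $[0,7\tau]$ of a period. The only non-neutral values available in this period are $(j,\pm)$, and only at sampling times in $[0,6\tau]$. There are at most $7\tau/\Delta$ such times. The neutral value is forbidden at the sampling times in $(2\tau,4\tau)$, of which there are at least $\tau/\Delta$.

The steps with $(j,+)$ move $z$ by at most $7\tau\lambda=\Delta/2$ in total. If $(j,-)$ is used, the displacement along $\nu_j^\perp$ is therefore at most $-\Delta/2$. If it is not used, the displacement is at least $\tau\lambda=\Delta/14$. In both cases $z\cdot\nu_j$ is unchanged, $z\cdot\nu_j^\perp$ changes by at least $\Delta/14$ in absolute value, and the motion of $z$ is complete at time $7\tau$.

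*The disturbance.* At time $7\tau$ let $\beta:=z\cdot\nu_j^\perp$. If $|\beta|\ge\Delta/28$, the disturbance uses the remaining time $3\tau$ to move $\xi$ to $3j'\tau$, where $j':=j+\operatorname{sign}\beta$. Otherwise it leaves $\xi$ in place. By the previous paragraph it never stays in two consecutive periods, so it moves at least $m^2$ times.

Consider $\varrho:=z\cdot\nu_j$ with the current index $j$. It starts at zero and changes only when $j$ does. Since $\nu_{j\pm1}=\cos\varphi\,\nu_j\pm\sin\varphi\,\nu_j^\perp$, each move replaces $\varrho$ by at least

$$\varrho\cos\varphi+\frac\Delta{28}\sin\varphi.$$

For $m\ge4$ we have $0\le\cos\varphi\le e^{-\varphi^2/2}$ and $\cot(\pi/m)\ge m/4$. Summing the geometric series gives

$$|z(1)|\ge\frac\Delta{28}\cot\frac\pi m\,\big(1-\cos^{m^2}\varphi\big)\ge\frac{m\Delta}{112}\big(1-e^{-2\pi^2}\big)\ge\frac{m\Delta}{113}.$$

For the last claim take $m=\lfloor N^{1/3}\rfloor\ge20$. Then $20m^2\le N$, $\tau\ge\Delta^{2/3}/20$ and $m\Delta\ge\frac{20}{21}\Delta^{2/3}$. $\square$

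## 6. CONCLUDING REMARKS

Under regular constraints, the worst-case integrality gap of sampled feedback equals $\Psi_{\mathcal K}$ up to constant factors. It thus measures how large a body must be to have all disturbance shapes as approximate summands. For summand families, general constraints lower the order that is uniform in the number of modes from $1$ to $2/3$ in the worst case.

The lower bounds concern classes of problems, and the extremal problem may depend on $N$. An individual problem can have a smaller gap. For a general family, the lower bound in Theorem 3.6 uses a constraint that is imposed exactly at the grid points. We have removed the constraint only for orthogonally invariant families.

Two questions remain open. The optimal dependence on $M$ in Theorem 3.4(b) lies between linear and quadratic. Also, Theorem 3.8 uses a flat disturbance set, and we do not know whether the term $\Delta^{2/3}$ is necessary when the disturbance sets are balls of a fixed radius.

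## APPENDIX A. FORMULAS IN EXAMPLE 3.9

*Polytopes.* We use the following criterion [16, Section 3.2]. A polytope $K$ is a summand of a body $Z$ if, whenever the face of $K$ with outer normal $\nu$ is an edge, the face of $Z$ with outer normal $\nu$ contains a translate of that edge.

Every edge of $\{k:Ak\le b\}$ is parallel to the one-dimensional kernel of a row submatrix of $A$. Choose a unit vector $e$ in each of these finitely many kernels, and let $Z:=\sum_e[0,De]$. If $\nu\perp e$, the face of $Z$ with outer normal $\nu$ contains a translate of $[0,De]$. Thus all members of the family are summands of $Z$.

*Ellipsoids.* A chord of $\mathbb B$ with half-length $s'$ has depth at least $s'^2/2$. A chord of $B\mathbb B$ with half-length $s$ is the image of such a chord with $s'\ge s/\lVert B\rVert$. Its depth is therefore at least

$$\frac{s^2}{2\lVert B\rVert^2\lVert B^{-1}\rVert}\ge\frac{s^2}{2R}.$$

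Hence $\kappa_{\mathcal K}(\Delta)\le2R\Delta$. For both this family and the polytopes, the matching lower bound follows from $\Psi_{\mathcal K}(\Delta)\ge D\Delta/2$.

*Balls of $\ell^q$.* If $\lVert a\pm b\rVert_q\le1$ and $q\ge2$, Clarkson's inequality gives $\lVert a\rVert_q^q+\lVert b\rVert_q^q\le1$. Hence $\lVert a\rVert_q\le1-\lVert b\rVert_q^q/q$. Since $d^{-1/2}|\cdot|\le\lVert\cdot\rVert_q\le|\cdot|$, every chord satisfies $\theta\ge d^{-q/2}s^q/q$.

Conversely, for $0<s\le1$ the chord with end points $((1-s^q)^{1/q},\pm s,0,\dots,0)$ has depth at most $s^q$. The increasing function $s\sqrt\Delta$ and the nonincreasing function $s^{2-q}\Delta$ agree at $s=\Delta^{1/(2q-2)}$. Therefore

$$\Delta^{q/(2q-2)}\le\kappa_{\mathcal K}(\Delta)\le q\,d^{q/2}\,\Delta^{q/(2q-2)}.$$

*Flat boundaries.* A segment of half-length $s$ in $\partial K$ has depth zero, so $\kappa_{\mathcal K}(\Delta)\ge s\sqrt\Delta$.
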